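# Specification Testing at the Boundary of a Hölder Class in the Fixed Design Spatial Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $r=r_0$ against $L_2$-separated alternatives in a Hölder class $\Sigma(\beta,L,M)$, $\beta>N/4$, from $\hat n$ observations on a cubic grid of dimension $N\le3$. The errors are Gaussian with a known, well-conditioned covariance. The rate $\hat n^{-2\beta/(4\beta+N)}$ is known to be optimal when $r_0$ lies strictly inside the class. We study how much faster one can test on its boundary. For $\beta<1$ we find the fastest rate over all null functions. For Lipschitz functions on the square, no null can be tested faster than $\hat n^{-7/16}$, and a linear null attains this rate if $L<2M$. For integer $\beta\ge2$ and $L\le M$, a polynomial null has the exact rate $\hat n^{-1/2}(\log\hat n)^{N/4}$.

**Résumé.** Nous testons une fonction de régression située au bord d'une classe de Hölder, sur une grille cubique de dimension $N\le3$, avec des erreurs gaussiennes de covariance connue et bien conditionnée. Nous déterminons la meilleure vitesse possible pour $N/4<\beta<1$, ainsi que pour $\beta=1$, $N\le2$ et $L<2M$.

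*Keywords:* local minimax rate of testing, regression model, spatial data, eikonal equation.

## 1. Introduction

The difficulty of checking a regression model for an image or a spatial field depends on the function being checked. Consider the observations
$$Y_{\mathbf i}=r(\mathbf i/n)+\epsilon_{\mathbf i},\qquad \mathbf i\in\{1,\dots,n\}^N,\qquad \hat n=n^N, \tag{1.1}$$
and, for a given $r_0$ in a Hölder class $\Sigma=\Sigma(\beta,L,M)$, the problem
$$H_0:r=r_0\quad\text{versus}\quad H_1(\psi):r\in\Sigma,\ \|r-r_0\|_2\ge\psi. \tag{1.2}$$
The classical rate $\hat n^{-2\beta/(4\beta+N)}$ goes back to Ingster [8]. It appears in [7] for a fixed design with $N=1$, and in Bouka [3] for spatially correlated errors.

The lower bound [3, Theorem 4.3] requires $r_0\in\Sigma(\beta,L',M')$ with $L'<L$ and $M'<M$. The local lower bounds for densities in [1, 5] need a similar margin. As observed in [5, Section 2.2], without it the usual perturbations may leave the class. Faster rates at favourable nulls are known for Sobolev ellipsoids [11]. Testing radii for cones, including the orthant and the monotone cone, are found in [12]. To our knowledge, the best rate over the nulls of a Hölder class has not been determined.

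We remove the margin. Writing $\psi_n(r_0)$ for the minimax separation in (1.2), we prove under the assumptions of Sections 2 and 4 that
$$\inf_{r_0\in\Sigma}\psi_n(r_0)\asymp
\begin{cases}
\hat n^{-(4\beta+N)/(8\beta+4N)}\vee\hat n^{-\beta/N}& N/4<\beta<1,\\
\hat n^{-1/2}(\log\hat n)^{1/4}&\beta=1,\ N=1,\ L<2M,\\
\hat n^{-7/16}&\beta=1,\ N=2,\ L<2M.
\end{cases}\tag{1.3}$$
For integer $\beta\ge2$ and $L\le M$, the infimum is $\hat n^{-1/2}$ up to a logarithmic factor. We also identify exactly which nulls with $L'<L$ keep the classical rate.

The main difficulty is the last line of (1.3), since undetectable alternatives must be built around an arbitrary Lipschitz function. We show that the segments along which such a function has nearly maximal slope must end in many places. This step is inspired by the rigidity of the planar eikonal equation [9, 10]. We perturb the function near these ends and control the overlaps with Córdoba's Kakeya maximal inequality [6].

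Section 2 fixes notation and Section 3 defines the test. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Notation and Minimax Principle

Throughout, $N\in\{1,2,3\}$, $\beta>N/4$, and $\|\cdot\|$ is the Euclidean norm. Put $s=\lceil\beta\rceil-1$. The class $H(\beta,L)$ consists of the functions on $[0,1]^N$ satisfying
$$|\partial^\lambda f(x)-\partial^\lambda f(y)|\le L\|x-y\|^{\beta-s}\qquad\text{for all }|\lambda|\le s.$$
The class $\Sigma$ consists of the $r\in H(\beta,L)$ with $|r|\le M$ and, if $\beta>1$, $\|\nabla r\|\le M$ everywhere. This is the class of [3], except that at integer $\beta$ we use the usual convention $s=\beta-1$, so that $\beta=1$ means Lipschitz.

We call $g$ *admissible* if $r_0+g\in\Sigma$. The admissible functions form a convex set containing $0$. We write $\langle f,g\rangle_n$ for the average of $fg$ over the design points, and $\|\cdot\|_n$ for the associated norm.

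Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$. Then $\psi_n(r_0)$ is the infimum of the $\psi$ for which some test has first-type error at most $\alpha_1$, and second-type error at most $\alpha_2$ throughout $H_1(\psi)$.

All statements are for large $n$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta,N,L,M,\alpha_1,\alpha_2$ and the numbers $\sigma_\pm$ below. In Theorem 4.2 only, they may also depend on $r_0$.

## 3. The Optimal Test Procedure

Let $Z_{\mathbf i}=Y_{\mathbf i}-r_0(\mathbf i/n)$, and let $\Gamma$ be the covariance matrix of the errors. Given a symmetric matrix $0\le B\le I$ and a vector $u$, put
$$T_n=2\langle BZ,Z\rangle_n-\frac{2\operatorname{tr}(B\Gamma)}{\hat n}+\langle u,Z\rangle_n,\qquad
\rho_n=\frac{\sqrt{1+\operatorname{tr}B}}{\hat n}+\frac{\|u\|_n}{\sqrt{\hat n}}.$$
We reject $H_0$ when $T_n>c_0\rho_n$, for a sufficiently large constant $c_0$.

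At a boundary null, an admissible function cannot oscillate much without shifting certain averages in a known direction. The linear term detects this shift, which allows a smaller $\operatorname{tr}B$. The choices of $B$ and $u$ are given in Section 6.

## 4. Assumptions and Main Results

### 4.1. Assumptions

**Assumption 1.** The errors are centred and jointly Gaussian. The matrix $\Gamma$ is known, and $\sigma_-^2I\le\Gamma\le\sigma_+^2I$ for constants $0<\sigma_-\le\sigma_+$.

**Remark 1.** The Matérn covariances of [3] satisfy these inequalities, because their lattice spectral densities are continuous and positive. So do their block-diagonal versions. Unlike [3], we treat the variance as known. We keep its Gaussian assumption and omit its boundedness assumption, as the two are incompatible.

### 4.2. Results

We first compute the rate at three boundary nulls. Set
$$\psi_n^\flat=\hat n^{-(4\beta+N)/(8\beta+4N)}\vee\hat n^{-\beta/N},\qquad
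\kappa=\max\Big\{N+1+(\beta\wedge2),\ 2\beta+\frac{N-1}2\Big\}.$$

**Theorem 4.1.** *Let Assumption 1 hold.*

*(i) If $r_0\equiv\pm M$, then $\psi_n(r_0)\asymp\psi_n^\flat$.*

*(ii) Let $r_0(x)=G(x_1-\frac12)$, where either $\beta=1$ and $G=L<2M$, or $\beta>1$ and $G=M<L$. If $N\ge2$, then*
$$\psi_n(r_0)\asymp\hat n^{-1/2+(N-1)/(4\kappa)}.$$
*If $N=1$, then $\psi_n(r_0)\le C\hat n^{-1/2}(\log\hat n)^{1/4}$.*

*(iii) Let $\beta\ge2$ be an integer, $L\le M$, and $r_0(x)=\frac L{\beta!}\sum_{k=1}^N(x_k-\frac12)^\beta$. Then*
$$\psi_n(r_0)\asymp\hat n^{-1/2}(\log\hat n)^{N/4}.$$

The next theorem says how much of the condition $M'<M$ is needed.

**Theorem 4.2.** *Let Assumption 1 hold, and fix $r_0\in\Sigma(\beta,L',M)$ with $L'<L$. Then $\psi_n(r_0)\asymp\hat n^{-2\beta/(4\beta+N)}$, except in two cases: $r_0\equiv\pm M$, or $\beta>1$ and $\|\nabla r_0\|\equiv M$. In both cases $\psi_n(r_0)$ is smaller by at least a positive power of $\hat n$.*

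Our main result limits the gain at every null, even one that depends on $n$.

**Theorem 4.3.** *Under Assumption 1, every $r_0\in\Sigma$ satisfies $\psi_n(r_0)\ge c\hat n^{-1/2}$. Moreover:*

*(i) if $\beta<1$, then $\psi_n(r_0)\ge c\psi_n^\flat$;*

*(ii) if $\beta=1$ and $N=1$, then $\psi_n(r_0)\ge c\hat n^{-1/2}(\log\hat n)^{1/4}$;*

*(iii) if $\beta=1$ and $N=2$, then $\psi_n(r_0)\ge c\hat n^{-7/16}$.*

Theorems 4.1 and 4.3 together give (1.3).

## 5. Concluding Remarks

When $L<2M$, the best exponent is discontinuous at $\beta=1$. It jumps from $5/12$ to $1/2$ for $N=1$, and from $3/8$ to $7/16$ for $N=2$. The classical exponents at $\beta=1$ are $2/5$ and $1/3$.

For $N\ge2$ the linear null has three regimes. Its rate does not change as $\beta$ runs through $[2,(N+7)/4]$, and beyond that interval it is the classical rate in dimension $N-1$. For $N=1$, the upper bound in Theorem 4.1(ii) is essentially the monotone-cone bound of [12].

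We have not determined the best exponent for $\beta=1$, $N=3$, or for non-integer $\beta>1$ with $N\ge2$. Nor have we tried to remove the relations between $L$ and $M$ in the examples.

## 6. Proofs of Main Results

### 6.1. Preliminary Lemmas

Below, $\delta$ is a small positive constant and $\chi\ge0$ is a nonzero smooth function supported in the unit ball. We use without comment that a function whose derivatives of order $l\le s+1$ are bounded by $\delta h^{\beta-l}$, with $h\le1$, belongs to $H(\beta,C\delta)$. The first three lemmas are versions of standard arguments [2, 8, 12].

**Lemma 6.1.** *Let $b\ge0$. If $\|g\|_2^2\le C(\langle Bg,g\rangle_n+\langle u,g\rangle_n+b)$ for all admissible $g$, then $\psi_n(r_0)^2\le C(\rho_n+b)$.*

*Proof.* Put $q=\langle Bg,g\rangle_n$. Under $r_0+g$, the mean of $T_n$ is
$$2q+\langle u,g\rangle_n\ge q+c\|g\|_2^2-b,$$
and its standard deviation is at most $C(\rho_n+\sqrt{q/\hat n})$. Under $H_0$ the mean is zero. Since $A\sqrt{q/\hat n}\le q+A^2\rho_n$ for every $A>0$, Chebyshev's inequality controls both errors. □

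**Lemma 6.2.** *There is a constant $\delta_0>0$ with the following properties.*

*(i) Let $f_1,\dots,f_D\ge0$ satisfy $\hat n\sum_j\langle f_i,f_j\rangle_n\le\delta_0$ for each $i$. Suppose that for each set $S$ of $\lfloor\sqrt D\rfloor$ indices there is an admissible $g_S$ with $|g_S|\le\sum_{j\in S}f_j$. Then $\psi_n(r_0)\ge\min_S\|g_S\|_2$.*

*(ii) Let $f_1,\dots,f_D$ have disjoint supports, with $\hat n\|f_j\|_n^2\le\delta_0/\sqrt D$, and let $\hat n\|f_0\|_n^2\le\delta_0$. If $g_\omega=f_0+\sum_{j\ge1}\omega_jf_j$ is admissible for every $\omega\in\{-1,1\}^D$, then $\psi_n(r_0)\ge\min_\omega\|g_\omega\|_2$.*

*Proof.* It suffices to make the total variation distance between the null and the uniform mixture of alternatives less than $1-\alpha_1-\alpha_2$. Adding independent noise decreases this distance, so we may assume $\Gamma=\sigma_-^2I$. The distance is then at most $\frac12\sqrt{V-1}$, where
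$$V=\mathbb E\exp(\hat n\langle g,g'\rangle_n/\sigma_-^2)$$
and $g,g'$ are independent draws. Let $\eta=\delta_0/\sigma_-^2\le1$.

(i) Put $k=\lfloor\sqrt D\rfloor$. Given $S'$, the numbers $b_i=\hat n\sum_{j\in S'}\langle f_i,f_j\rangle_n/\sigma_-^2$ lie in $[0,\eta]$ and sum to at most $k\eta$. Maclaurin's inequality gives
$$\mathbb E\exp\Big(\sum_{i\in S}b_i\Big)\le\Big(\frac1D\sum_i\exp b_i\Big)^k\le\Big(1+\frac{2k\eta}D\Big)^k\le\exp(2\eta).$$

(ii) If $f_0=0$, then $V\le\cosh(\eta/\sqrt D)^D\le\exp(\eta^2/2)$. The shift by $f_0$ adds at most $\sqrt\eta$ to the distance. □

**Lemma 6.3.** *Let $d\le3$ and $C/n\le h\le1$. There is a partition of $(0,1]^d$ into boxes with sides $\asymp h$ such that the operator $P_h$, which averages over the design points of each box, satisfies*
$$\|f\|_*^2\le C\|P_hf\|_n^2+C\big\||f|\wedge h^\beta\big\|_*^2$$
*for all $f\in H(\beta,2L)$ and $*\in\{2,n\}$. In particular, $\|f\|_2\le C\|f\|_n+Cn^{-\beta}$.*

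*Proof.* Take boxes $Q$ with sides $\asymp h$ and cut each into $K^d$ nearly equal boxes $q$, all with vertices in $n^{-1}\mathbb Z^d$. Taylor's formula and the equivalence of norms on polynomials give
$$\operatorname{osc}_qf\le CK^{-1}\sup_Q|f|+Ch^\beta.$$
Fix $K\ge2C$ and use the boxes $q$ as the partition. Then $\sup_Q|f|\le2\max_Q|P_hf|+Ch^\beta$. Thus, at each point of $Q$, either $|f|\le4\max_Q|P_hf|$ or $|f|\le2Ch^\beta$. Integrate or sum. For the last claim take $h\asymp1/n$. □

Partition $(0,1]$, from left to right, into intervals $J_j$, $-p\le j\le p$, with endpoints in $n^{-1}\mathbb Z$ and lengths $w_j\asymp2^{-|j|}$, where $2^p\asymp n$.

**Lemma 6.4.** *Fix $k\ge1$. Let $f^{(k-1)}$ be nonincreasing and $C$-Lipschitz on $[0,1]$, and let $\bar f_j$ be the average of $f$ over the design points of $J_j$. Then*
$$\|f\|_2^2\le C\sum_jw_j\bar f_j^{\,2}+Cn^{-2k-1}.$$

*Proof.* Choose $t_j\in J_j$ with $f(t_j)=\bar f_j$. Let $x\in J_j$ with $j\le0$; the other half is symmetric. Interpolate $f$ at $t_{j+2},t_{j+4},\dots,t_{j+2k}$. All distances between these nodes and $x$ are $\asymp w_j$, so the interpolant at $x$ is bounded by $C\max_{|i-j|\le2k}|\bar f_i|$.

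The interpolation error is $\prod(x-t_i)$ times a divided difference lying in $[-C,0]$. If $j\ge2-p$, replacing $t_{j+2}$ by $t_{j-2}$ reverses the sign of the product, so $f(x)$ lies between two such interpolants. The remaining intervals have total length $O(1/n)$, and there the error is $O(n^{-k})$. □

For $\beta\le1$, define the *excess*
$$e(x,y)=\|x-y\|^\beta-\frac{r_0(y)-r_0(x)}L\ \ge0,$$
and the functions
$$f^-_{z,a}(x)=L\,(a-e(z,x))_+,\qquad f^+_{z,a}(x)=L\,(a-e(x,z))_+.$$
Both are at most $La$, and both are at least $La/2$ where $\|x-z\|^\beta\le a/4$.

**Lemma 6.5.** *Let $\beta\le1$, $0<a\le M/L$ and $2a\le w^\beta$. Suppose that one of $f^\pm_{z,a}$ vanishes on $\{\|x-z\|\ge w\}$. Then, for some choice of sign, $f_{z,a}^\pm$ vanishes there and $\pm f^\pm_{z,a}$ is admissible. Moreover, finite maxima and minima of admissible functions are admissible.*

*Proof.* For $\beta\le1$ the class $\Sigma$ is closed under maxima and minima. We have
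$$r_0-f^-_{z,a}=\min\{r_0,\ r_0(z)-La+L\|\cdot-z\|^\beta\},$$
and a symmetric formula for $r_0+f^+_{z,a}$. Hence $\pm f^\pm_{z,a}$ is admissible whenever $\pm r_0(z)+La\le M$. If this holds for both signs, we are done.

Otherwise, say, $r_0(z)<-M+La$. Then the condition holds for the sign $+$. Also $e(x,z)\ge\|x-z\|^\beta-a$, so $f^+_{z,a}$ has the required support. □

The rest of this subsection concerns $\beta=1$, $N=2$. Extend $r_0$, and with it $e$, to $\mathbb R^2$ by reflection in the sides of the square. The extension is $L$-Lipschitz, even and $2\mathbb Z^2$-periodic. The excess is additive along segments.

We need two inequalities. Let $v,\tilde v,\tau$ be unit vectors. First, for $t,t'>0$,
$$e(z-t'\tilde v,z)+e(z,z+tv)\ge t+t'-\|tv+t'\tilde v\|\ge\tfrac14(t\wedge t')\|v-\tilde v\|^2.\tag{6.1}$$
Second, for $y=z-w\tilde v$, $x=z+wv$, $z'=z+t\tau$ and $|t|\le w/2$,
$$e(y,z')+e(z',x)\le e(y,z)+e(z,x)+|t|\big(\|v-\tau\|^2+\|\tilde v-\tau\|^2\big).\tag{6.2}$$
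Both follow from the identity $\|wv+t\tau\|^2=(w+t)^2-wt\|v-\tau\|^2$.

Put
$$E(z,w)=\min_{\|\tilde v\|=1}e(z-w\tilde v,z)+\min_{\|v\|=1}e(z,z+wv).$$
Each of the two terms is continuous and is nondecreasing in $w$. Their sum is $2w$ minus the oscillation of $r_0/L$ on a circle, so $2w-\sqrt2\le E(z,w)\le2w$.

For small $\ell>0$, let $\theta_\ell(w)=(\ell/w)^{3/5}$. Since $w\theta_\ell(w)^2$ is strictly decreasing, the equation
$$E(z,w)=w\,\theta_\ell(w)^2$$
has a unique solution $w=W_\ell(z)\in[\ell/2,1]$, which is continuous in $z$. It measures how far $r_0$ keeps nearly maximal slope on both sides of $z$.

We call the minimizers $\tilde v$ and $v$ at this radius *incoming* and *outgoing directions at level $\ell$*. By (6.1), they differ by at most $2\theta_\ell(w)$. Two outgoing directions therefore differ by at most $4\theta_\ell(w)$. Choose an outgoing direction $v_\ell(z)$ that is measurable, periodic and odd almost everywhere.

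**Lemma 6.6.** *For all small $\ell$, uniformly in $r_0$,*
$$F(\ell):=\int_{[0,1]^2}W_\ell(z)^{-8/5}\,dz\ge c\,\ell^{-3/5}.$$

*Proof. Step 1: a random segment is somewhere nearly tangent.* Let $X$ and $\xi$ be independent and uniform on $[-1,1]^2$ and $[-5,5]^2$. Put $X'=X+\xi$ and $\tau=\xi/\|\xi\|$. Modulo $2\mathbb Z^2$, the point $X'$ is uniform and independent of $X$. Hence $v_{2\ell}(X)\cdot v_{2\ell}(X')\le0$ with probability at least $1/2$.

On that event, the sector between these two vectors has angle at least $\pi/2$. It contains a point of $[-5,5]^2$ from every translate of $2\mathbb Z^2$. Given $X$ and the class of $X'$, the vector $\xi$ is uniform on the 25 points of such a translate. So, with probability at least $1/50$,
$$\det(v_{2\ell}(X),\tau)\,\det(v_{2\ell}(X'),\tau)\le0.$$

In that case, consider the points of $[X,X']$ having an outgoing direction $v$ at level $2\ell$ with $\det(v,\tau)\ge0$, and those having one with $\det(v,\tau)\le0$. These two sets are closed and nonempty, and they cover the segment. They therefore share a point $z$.

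Put $w=W_{2\ell}(z)$ and $\theta=\theta_{2\ell}(w)$. After changing the sign of $\tau$ if necessary, there are incoming and outgoing directions $\tilde v,v$ at $z$ within $8\theta$ of $\tau$.

*Step 2: the tangency persists.* Let $z'=z+t\tau$ with $|t|\le\delta w$. Put $w'=W_\ell(z')$ and $\theta'=\theta_\ell(w')$, and let $\tilde v',v'$ be any incoming and outgoing directions at $z'$ at level $\ell$.

With $y=z-w\tilde v$ and $x=z+wv$, inequality (6.2) gives $e(y,z')+e(z',x)\le2w\theta^2$. The vectors $z'-y$ and $x-z'$ have length at least $w/2$ and directions within $C\theta$ of $\tau$. Apply (6.1) at $z'$ to the pairs of endpoints $(y,\,z'+w'v')$ and $(z'-w'\tilde v',\,x)$. This gives
$$\|v'-\tau\|+\|\tilde v'-\tau\|\le C\theta_\ell(w\wedge w'),\tag{6.3}$$
with $C$ independent of $\delta$.

Suppose that $w'\ge2w$. Then $w'\theta'^2\le w\theta^2/2$. Moving from $z'$ back to $z$ by (6.2) and (6.3), we obtain
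$$e(z'-w'\tilde v',z)+e(z,z'+w'v')\le(\tfrac12+C\delta)\,w\theta^2<E(z,w)$$
for small $\delta$. This is impossible, because both endpoints are at distance at least $w$ from $z$. Hence $w'<2w$, and (6.3) gives $|\det(v',\tau)|\le C_1\theta'$.

*Step 3: averaging.* Define
$$\Psi(z,\tau)=W_\ell(z)^{-1}\,\mathbf 1\{|\det(v_\ell(z),\tau)|\le C_1\theta_\ell(W_\ell(z))\}.$$
By Steps 1 and 2, $\int_{-10}^{10}\Psi(X+t\tau,\tau)\,dt\ge\delta$ with probability at least $1/50$. This integral does not depend on the sign of $\tau$, so we take $\tau=\xi/\|\xi\|$ again. For fixed $t$, the class of $X+t\tau$ is uniform and independent of $\tau$, and $\tau$ has a bounded density. Taking expectations,
$$\frac\delta{50}\le C\int_{[0,1]^2}\frac{\theta_\ell(W_\ell(z))}{W_\ell(z)}\,dz=C\ell^{3/5}F(\ell).\qquad\square$$

### 6.2. Proof of Theorem 4.1

*Proof of (i).* By symmetry take $r_0\equiv-M$, so that admissible functions are nonnegative. Lemma 6.3 gives
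$$\|g\|_2^2\le C\big(\|P_hg\|_n^2+h^\beta\langle1,g\rangle_n+n^{-2\beta}\big).$$
Lemma 6.1 with $h=\hat n^{-1/(2\beta+N)}$ yields the upper bound.

For the lower bound, take $D\asymp h^{-N}$ disjoint bumps $\delta h^\beta\chi((x-z_j)/h)$. Lemma 6.2(i) gives $\psi_n^2\ge c\sqrt D/\hat n$, which is the first term of $\psi_n^\flat$. For the second term, place a bump of radius $1/(2n)$ and height $\delta n^{-\beta}$ in every grid cell. Their sum vanishes at the design points and has $L_2$-norm $\asymp n^{-\beta}$.

*Proof of (ii), upper bound.* Write $x=(t,y)$ and $d=N-1$. If $g$ is admissible, then $r_0+g$ is $G$-Lipschitz. Therefore, for $\tau>0$,
$$g(t+\tau,y')\le g(t,y)+\frac{G\|y-y'\|^2}{2\tau}.\tag{6.4}$$
In particular $g$ is nonincreasing in $t$. It is also $2G$-Lipschitz.

Let $f_j(y)$ be the average of $g(t,y)$ over the design abscissas $t\in J_j$. By Lemma 6.4 with $k=1$,
$$\|g\|_2^2\le C\sum_{|j|\le p-2}w_j\|f_j\|_2^2+Cn^{-3},\tag{6.5}$$
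where the four extreme layers were removed using the Lipschitz bound. For $N=1$, Lemma 6.1 with a projection of rank $O(\log n)$ finishes the proof.

Now let $N\ge2$. The average $m_j=\langle f_j,1\rangle_n$ is a linear functional of $g$, of norm $w_j^{-1/2}$ with respect to $\|\cdot\|_n$. We bound two nonlinear quantities by these functionals.

First, if $y'=\lceil ny\rceil/n$, then (6.4) gives
$$f_{j+2}(y')-Cn^{-2}/w_j\le f_j(y)\le f_{j-2}(y')+Cn^{-2}/w_j.$$
Since $f_i\ge f_j$ for $i\le j$, it follows that
$$\|f_i-f_j\|_1\le m_{i-2}-m_{j+2}+\frac{Cn^{-2}}{w_i\wedge w_j}.\tag{6.6}$$

Second, put $\Delta(y)=f_{j-2}(y)-f_{j+2}(y)\in[0,Cw_j]$. Let $\|y'-y\|\le2/n$, and let $\tau\le w_{j-1}\wedge w_{j+1}$ be a positive multiple of $1/n$. By (6.4),
$$|g(t,y')-g(t,y)|\le g(t-\tau,y)-g(t+\tau,y)+Cn^{-2}/\tau.$$
Averaging over $t\in J_j$ and telescoping gives
$$|f_j(y')-f_j(y)|\le2\tau\Delta(y)/w_j+Cn^{-2}/\tau.$$
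Choose $\tau\asymp\min\{w_j,\ n^{-1}(w_j/\Delta(y))^{1/2}\}$. Then
$$|f_j(y')-f_j(y)|^2\le Cn^{-2}w_j^{-1}\big(\Delta(y)+n^{-2}/w_j\big).$$
This controls both the differences between neighbouring design points and the error of rounding to the design. The discrete Poincaré inequality on each box therefore gives, for $C/n\le h\le1$,
$$w_j\|f_j\|_2^2\le Cw_j\|P_hf_j\|_n^2+Ch^2\big(m_{j-2}-m_{j+2}+n^{-2}/w_j\big).\tag{6.7}$$

Take $h=\hat n^{-1/\kappa}\gg1/n$. Choose $k\ge0$ with $2^{-k}\asymp h^{(2-\beta)_+}$, taking $k=0$ if $\beta\ge2$. Put
$$h_j=1\wedge h\,2^{||j|-k|/(8\beta)}.$$
For $|j|\le k$, use (6.7) with $h_j$. For $|j|>k$, put $j'=k\operatorname{sign}j$. Lemma 6.3 gives
$$\|f_j\|_2^2\le C\big(\|P_{h_j}f_j\|_n^2+\|f_{j'}\|_2^2+h_j^\beta\|f_j-f_{j'}\|_1\big).$$
Bound the last term by (6.6), and note that $\sum_{|j|>k}w_j\le Cw_k$.

Substituting in (6.5) gives the hypothesis of Lemma 6.1. The matrix $B$ is a projection of rank at most $C\sum_jh_j^{-d}\le Ch^{-d}$, and $\|u\|_n\le CU$, where
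$$U=\sum_{|j|\le k}h_j^2w_j^{-1/2}+\sum_{|j|>k}h_j^\beta w_j^{1/2}\le Ch^{1+(\beta\wedge2)/2}.$$
Since $N\le3$, we have $n^{-2}/w_j\le(\hat nw_j)^{-1/2}$, so $b\le C(U\hat n^{-1/2}+\hat n^{-1})$.

If $\kappa=N+1+(\beta\wedge2)$, then $U\hat n^{-1/2}\le Ch^{-d/2}/\hat n$. Otherwise $\beta>2$, $k=0$ and $\kappa=2\beta+d/2$. In that case treat the layer $j=0$ by Lemma 6.3 instead of (6.7). Then $U\le Ch^\beta$, and $b$ acquires the term $h^{2\beta}=h^{-d/2}/\hat n$. In both cases $\psi_n^2\le Ch^{-d/2}/\hat n$, as claimed.

*Proof of (ii), lower bound.* Only the gradient constraint is active at $r_0$. A perturbation with small supremum and Hölder norms is therefore admissible if
$$\|\nabla g\|^2\le-2G\,\partial_tg.\tag{6.8}$$
Keep $h=\hat n^{-1/\kappa}$, and take $D\asymp h^{-d}$ disjoint balls of radius $h$ and centres $y_j$ in $[0,1]^d$.

If $\beta\le2$, put $w=h^{2-\beta}\ge h$ and
$$f_j(t,y)=\delta h^\beta(1-t/w)_+^4\,\chi^2((y-y_j)/h).$$
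Then $\|\nabla f_j\|^2\le-C\delta\,\partial_tf_j$, so every sum of distinct $f_j$ satisfies (6.8). Both $\|f_j\|_2^2$ and $\|f_j\|_n^2$ are $\asymp\delta^2h^{2\beta}wh^d=\delta^2/\hat n$. Lemma 6.2(i) gives $\psi_n^2\ge ch^{-d/2}/\hat n$.

If $\beta>2$, put $a^2=\delta^2h^{-d/2}/\hat n$ and
$$g_\omega(t,y)=-C_1a^2h^{-2}t+a\sum_j\omega_j\chi((y-y_j)/h).$$
The inequality $\kappa\ge2\beta+d/2$ gives $a\le\delta h^\beta$. The inequality $\kappa\ge N+3$ gives $a^2h^{-2}\le\delta^2\hat n^{-1/2}$. Condition (6.8) holds for a large constant $C_1$. Lemma 6.2(ii) now gives $\psi_n\ge ca$.

*Proof of (iii).* We have $\nabla\partial_k^{\beta-1}r_0=L\mathbf e_k$, where $\mathbf e_k$ is the $k$th basis vector. All the other constraints defining $\Sigma$ hold with a fixed margin, because $L\le M$ and $\sqrt N/2<1$.

If $g$ is admissible, then $\partial_k^{\beta-1}g$ is nonincreasing and $2L$-Lipschitz in $x_k$. This property survives averaging in the other variables. Applying Lemma 6.4 in each variable in turn gives
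$$\|g\|_2^2\le C\|Bg\|_n^2+Cn^{-2\beta-1},$$
where $B$ averages over the $(2p+1)^N$ products of the intervals $J_j$. Lemma 6.1 gives the upper bound.

For the lower bound, put $\eta=1/(8\beta+2N)$. Let $\mathbf l$ range over the $D\asymp(\log\hat n)^N$ vectors whose entries are powers of two in $[\hat n^{-\eta},1]$. Set
$$f_{\mathbf l}=a\prod_kt_k^{\beta+1},\qquad t_k=\frac{(x_k-1+l_k)_+}{l_k},\qquad a=\delta\Big(\hat n\prod_kl_k\Big)^{-1/2}.$$
Since $\partial_k^\beta f_{\mathbf l}\ge at_k\prod_{i\ne k}t_i^{\beta+1}$, differentiation gives
$$\|\nabla\partial_k^{\beta-1}f_{\mathbf l}\|^2\le Ca\hat n^{2\beta\eta}\,\partial_k^\beta f_{\mathbf l}\le C\hat n^{-1/4}\,\partial_k^\beta f_{\mathbf l}.$$
Hence $\|L\mathbf e_k-D\nabla\partial_k^{\beta-1}f_{\mathbf l}\|\le L$ for large $n$. Also, all derivatives of $Df_{\mathbf l}$ of order at most $\beta$ tend to zero uniformly. Thus $-Df_{\mathbf l}$ is admissible, and by convexity so is $g_S=-\sum_{\mathbf l\in S}f_{\mathbf l}$. Finally,
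$$\hat n\sum_{\mathbf l'}\langle f_{\mathbf l},f_{\mathbf l'}\rangle_n\le C\delta^2\sum_{\mathbf l'}\prod_k\frac{l_k\wedge l_k'}{\sqrt{l_kl_k'}}\le C\delta^2,\qquad\|g_S\|_2^2\ge\frac{c\delta^2|S|}{\hat n}.$$
Lemma 6.2(i) completes the proof. □

### 6.3. Proof of Theorem 4.2

Let $h=\hat n^{-2/(4\beta+N)}\gg1/n$. Lemmas 6.1 and 6.3 give $\psi_n(r_0)\le Ch^\beta$ for every null.

Suppose that $r_0$ is not one of the exceptions. For $\beta>1$, the sets $\{|r_0|=M\}$ and $\{\|\nabla r_0\|=M\}$ are disjoint and relatively closed in the open cube. Neither is the whole cube, so by connectedness they do not cover it. Thus, for any $\beta$, the constraints involving $M$ hold with a margin on some ball. Put $D\asymp h^{-N}$ disjoint bumps $\delta h^\beta\chi((x-z_j)/h)$ in that ball. Lemma 6.2(ii) gives $\psi_n(r_0)\ge ch^\beta$.

The case $r_0\equiv\pm M$ is covered by Theorem 4.1(i). It remains to treat $\beta>1$ and $\|\nabla r_0\|\equiv M$.

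Put $v=\nabla r_0/M$. Along an integral curve of $v$, the $M$-Lipschitz function $r_0$ increases at rate $M$. Such curves are therefore straight, and every admissible $g$ is nonincreasing along them.

Now let $h=\hat n^{-4/(8\beta+2N-1)}\gg1/n$ and $w=\sqrt h$. Let $\Omega$ be the set of points at distance more than $2w$ from the boundary. For $x,x'\in\Omega$, the Lipschitz condition gives
$$\|\pm(x-x')+2w(v(x)+v(x'))\|\ge4w\pm(r_0(x)-r_0(x'))/M.$$
Adding these inequalities and using the parallelogram law yields $\|v(x)-v(x')\|\le\|x-x'\|/(2w)$, an estimate familiar from optimal transport [4]. Consequently the operators
$$A_\pm g(x)=\mathbf 1_\Omega(x)\,\frac1w\int_0^wg(x\pm tv(x))\,dt,\qquad A_0g=\mathbf 1_{\Omega^c}\,g$$
are uniformly bounded on $L_2$. Moreover $A_+g\le g\le A_-g$ on $\Omega$ for admissible $g$.

Let $\Pi g$ be the piecewise polynomial least squares fit of degree $s$ to the design values, on boxes with sides $\asymp h$. Then $\|g-\Pi g\|_\infty\le Ch^\beta$. The kernel of $\Pi$ with respect to $\langle\cdot,\cdot\rangle_n$ is bounded by $Ch^{-N}$ and vanishes between different boxes. Hence
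$$\|g\|_2^2\le C\sum_{\iota\in\{0,+,-\}}\|A_\iota\Pi g\|_2^2+Ch^{2\beta},$$
and the sum equals $C\langle Bg,g\rangle_n$ for some $0\le B\le I$.

The operator $A_0\Pi$ contributes at most $Cwh^{-N}$ to $\operatorname{tr}B$. For fixed $x$, the kernel of $A_\pm\Pi$ is bounded by $Ch^{1-N}/w$ and is supported in a tube of volume $Cwh^{N-1}$. These operators thus contribute at most $Ch^{1-N}/w$. So $\operatorname{tr}B\le Ch^{1/2-N}$, and Lemma 6.1 gives
$$\psi_n(r_0)\le C\hat n^{-4\beta/(8\beta+2N-1)}.\qquad\square$$

### 6.4. Proof of Theorem 4.3

One of the constants $r_1=\pm M$ satisfies $\|r_1-r_0\|_2\ge M$. Lemma 6.2(i), with $D=1$ and $g=\delta\hat n^{-1/2}(r_1-r_0)$, gives the first claim.

*Proof of (i).* Let $2a=(2-2^\beta)w^\beta$, with $w$ small. If $x$ and $y$ are at distances $t,t'\ge w$ from $z$, then
$$e(y,z)+e(z,x)\ge t^\beta+t'^\beta-(t+t')^\beta\ge(2-2^\beta)w^\beta=2a.$$
So Lemma 6.5 applies at every $z$. Every ball of radius $w$ in the cube thus supports an admissible function of constant sign, of height $\asymp w^\beta$ and squared $L_2$-norm $\asymp w^{2\beta+N}$. In a family of disjoint balls, at least half have the same sign, and all sums of the corresponding functions are admissible.

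Take $w=\delta\hat n^{-1/(2\beta+N)}$ and $D\asymp w^{-N}$. Lemma 6.2(i) gives $\psi_n^2\ge cw^{2\beta+N/2}$, which is the first term of $\psi_n^\flat$. Next take $w=1/(2n)$, with one ball in each grid cell. The sum over the majority sign vanishes on the design and has norm at least $cn^{-\beta}$. This is the second term.

*Proof of (ii).* The functions $e(0,x)$ and $e(x,0)$ are nondecreasing and sum to $2x$. Hence Lemma 6.5 applies with $z=0$ and $w=2a$. Among the powers of two $a\in[n^{-1/3},c]$, keep $D\asymp\log n$ that give the same sign, and set $f_a=\delta(na^3)^{-1/2}f^\pm_{0,a}$. Then
$$n\sum_{a'}\langle f_a,f_{a'}\rangle_n\le C\delta^2\sum_{a'}\frac{a\wedge a'}{\sqrt{aa'}}\le C\delta^2.$$
The function $g_S=\pm\max_{a\in S}f_a$ is admissible. Integrating over the intervals $(a/8,a/4]$ gives $\|g_S\|_2^2\ge c\delta^2|S|/n$. Apply Lemma 6.2(i).

*Proof of (iii). Step 1: choice of level.* Put $h=\hat n^{-1/4}=n^{-1/2}$ and $\mu=2^{16}$. Let $\ell$ be the first of $h,h/\mu,h/\mu^2,\dots$ for which $F(\ell/\mu)\le\mu^8F(\ell)$. It exists because $F(\ell)\le C\ell^{-8/5}$. By Lemma 6.6,
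$$c(h/\ell)^8h^{-3/5}\le F(\ell)\le C\ell^{-8/5}.\tag{6.9}$$
In particular $\ell\ge ch^{37/32}\gg1/n$.

Call $z\in[0,1]^2$ *regular* if $W_{\ell/\mu}(z)\ge W_\ell(z)/(2\mu^5)$. The other points contribute at most $(2\mu^5)^{-8/5}F(\ell/\mu)\le F(\ell)/2$ to $F(\ell)$.

*Step 2: a perturbation at each regular point.* Put $w=W_\ell(z)$, $\theta=\theta_\ell(w)$ and $a=w\theta^2/4$. Then $E(z,w)=4a$, so one of its two terms is at least $2a$. Also $2a\le w$ and $a\le\ell$. Lemma 6.5 supplies $f_z=f^\pm_{z,a}$, supported within distance $w$ of $z$, with $\pm f_z$ admissible.

Suppose that the sign is $-$; the other case is symmetric. If $f_z(z+tv)>0$, then (6.1), applied with an incoming direction $\tilde v$, gives $t\|v-\tilde v\|\le\sqrt{20aw}$. The support therefore lies in a rectangle $Q_z$ centred at $z$, with sides $Cw$ and $Cw\theta$. Since $w\theta\ge c\ell\gg1/n$, we may assume that $Q_z$ contains the $2/n$-neighbourhood of the support.

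Put $w_*=w/(2\mu^5)$. Regularity gives
$$E(z,w_*)\le(\ell/\mu)^{6/5}w_*^{-1/5}=4a(2/\mu)^{1/5}=a/2.$$
So there is $x_*$ at distance $w_*$ from $z$ with $e(z,x_*)\le a/2$. If $x$ projects onto the middle third of $[z,x_*]$ and lies within $(aw_*/12)^{1/2}$ of it, then
$$e(z,x)\le e(z,x_*)+\|x-z\|+\|x_*-x\|-w_*\le3a/4.$$
Folding the plane onto $[0,1]^2$ does not increase $e(z,\cdot)$, and it has bounded multiplicity almost everywhere on this set. Hence
$$f_z\ge La/4\quad\text{on a subset of }[0,1]^2\text{ of area at least }c|Q_z|.\tag{6.10}$$

*Step 3: many nearly disjoint perturbations.* Sort the regular points by sign and by the dyadic size of $W_\ell$. Since $\sum_w(\ell/w)^{1/10}\le C$ over $w=\ell/2,\ell,2\ell,\dots$, there are such a $w$ and a set $A$ of regular points of one sign with $W_\ell\in[w,2w)$ on $A$ and
$$|A|\,w^{-8/5}\ge c(\ell/w)^{1/10}F(\ell).$$
On $A$ the values of $a$ are comparable, and we may take the rectangles congruent, of area $|Q|\asymp w^{7/5}\ell^{3/5}$. Thus
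$$|A|/|Q|\ge c\,(w/\ell)^{1/10}\ell^{-2/5}F(\ell).\tag{6.11}$$

We use Córdoba's inequality [6]: the maximal averaging operator over all planar rectangles that contain the point and are congruent to a fixed rectangle of eccentricity $\varrho\ge1$ has $L_2$-norm at most $C(\log2\varrho)^{1/2}$. By duality,
$$\Big\|\int_A\mathbf 1_{Q_z}\,dz\Big\|_{L_2(\mathbb R^2)}^2\le C|Q|^2|A|\log(4w/\ell).$$
Let $D=\lfloor\eta\,\ell^{-2/5}F(\ell)\rfloor$, with $\eta$ a small constant. By (6.11), independent uniform points $z,z'$ of $A$ satisfy
$$\mathbb E|Q_z\cap Q_{z'}|\le C\eta|Q|/D.$$
Draw $2D$ such points, choose a realization whose total pairwise overlap is at most its mean, and keep the $D$ points with the smallest overlap. These points satisfy
$$\sum_{j\ne i}|Q_{z_i}\cap Q_{z_j}|\le C\eta|Q|\qquad\text{for every }i.$$
For small $\eta$, this and (6.10) give
$$\sum_j\langle f_{z_i},f_{z_j}\rangle_n\le Ca^2|Q|,\qquad\Big\|\max_{j\in S}f_{z_j}\Big\|_2^2\ge c|S|\,a^2|Q|.$$

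*Step 4: conclusion.* We have $a^2|Q|\asymp\ell^3w\ge\ell^4/2$. So there is $t\le1$ with $t^2a^2|Q|=\delta\ell^4\le\delta/\hat n$. The functions $g_S=\pm t\max_{j\in S}f_{z_j}$ are admissible by Lemma 6.5 and convexity. By (6.9), $D\ge c(h/\ell)^8h^{-1}$. Lemma 6.2(i) now yields
$$\psi_n(r_0)^2\ge c\,\ell^4\sqrt D\ge c\,h^{7/2}=c\,\hat n^{-7/8}.\qquad\square$$

## References

1. S. Balakrishnan and L. Wasserman, Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates, Ann. Statist. **47** (2019), 1893–1927.
2. Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, Bernoulli **8** (2002), 577–606.
3. S. Bouka, Optimal specification testing for the fixed design spatial regression model, C. R. Math. Rep. Acad. Sci. Canada **46** (2024), 79–104.
4. L. Caffarelli, M. Feldman, and R. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, J. Amer. Math. Soc. **15** (2002), 1–26.
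5. J. Chhor and A. Carpentier, Local goodness-of-fit testing for Hölder-continuous densities: minimax rates, arXiv:2109.04346.
6. A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, Amer. J. Math. **99** (1977), 1–22.
7. G. Gayraud and Ch. Pouet, Minimax testing composite null hypotheses in the discrete regression scheme, Math. Methods Statist. **10** (2001), 375–394.
8. Yu. I. Ingster, Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III, Math. Methods Statist. **2** (1993), 85–114, 171–189, 249–268.
9. P.-E. Jabin, F. Otto, and B. Perthame, Line-energy Ginzburg–Landau models: zero-energy states, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **1** (2002), 187–202.
10. W. Jin and R. V. Kohn, Singular perturbation and the energy of folds, J. Nonlinear Sci. **10** (2000), 355–390.
11. Y. Wei and M. J. Wainwright, The local geometry of testing in ellipses: tight control via localized Kolmogorov widths, arXiv:1712.00711.
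12. Y. Wei, M. J. Wainwright, and A. Guntuboyina, The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii, Ann. Statist. **47** (2019), 994–1024.
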